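# The Price of Corruption in Undiscounted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning in a Markov decision process (MDP) with $S$ states and $A$ actions whose rewards and transitions are perturbed by an amount that varies over time. Uniformly small perturbations are known to have a cost that does not depend on $S$ and $A$. We show that this fails when only their total $C$ is small. Every regret bound of the form $\mathrm{poly}(SA)\sqrt T+\kappa C$ has $\kappa\ge (SA)^{\Omega(1)}$, even for constant diameter and perturbations fixed in advance. We also give an algorithm with regret $\tilde O\big(H(SA)^{5/2}\sqrt T+H\sqrt{SA}\,C\big)$, where $H$ bounds the bias span. It needs neither resets nor knowledge of $C$.

## 1 Introduction

Ortner, Maillard and Ryabko [1] studied a learner whose state representation is only approximately Markov. If the error is at most $\epsilon$ at every step, their learner pays $O(\epsilon D)$ per step for it, where $D$ is the diameter, whatever the number of states. It need not know $\epsilon$, as it makes a guess and tests the guess against the rewards it collects. Here we take this idea to *corruption-robust* learning, where single errors may be large and only their sum $C$ is small. We answer two questions that, to our knowledge, have been open.

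1. Can a regret bound $\mathrm{poly}(SA)\sqrt T+\kappa C$ hold with $\kappa$ independent of the size of the MDP? It cannot (Theorem 1).
2. Can regret of order $\sqrt T+C$ be achieved on a single trajectory when $C$ is unknown? It can, with $\kappa$ of order $\sqrt{SA}$, if the sizes of the errors are fixed in advance (Theorem 2). Without this proviso it cannot.

For multi-armed bandits, $\kappa$ need not depend on the number of arms [2], even in logarithmic bounds [3, 4, 5]. For episodic MDPs [6, 7, 8, 9], the best coefficient we know of in a bound with polynomial leading term is $SA$, up to factors of the horizon [8]. See [10] for a recent account. The lower bound of order $SAC$ in [11] needs an adversary that decides whether to corrupt after seeing the learner's action. Without resets, bounds for non-stationary MDPs [12, 13] give regret of order $C^{1/3}T^{2/3}$ in terms of $C$. Closest to our results is work on linear bandits, where randomization reduces $\kappa$ from the dimension to its square root [14], and where tolerance of misspecification trades off against sample size [15, 16].

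Besides the reward test of [1], our algorithm uses elimination by average Bellman error [17], weighted majority [18], a rank argument in the spirit of [19], randomly timed trials [13], and estimates that are renewed in every episode [4]. The main hard instance is modelled on the sum-check protocol [20].

### 1.1 Setting

**The nominal MDP.** Let $M$ be an unknown weakly communicating MDP with $S$ states, $A$ actions, mean rewards $r(s,a)$ and transition probabilities $p(s'|s,a)$. Its optimal average reward $\rho^*$ and a bias vector $h$ satisfy [21]
$$\rho^*+h(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)h(s')\Big\}.\tag{1}$$
We normalize $\min_s h(s)=0$ and assume that the learner knows a positive integer $H\ge\max_s h(s)$. In a communicating MDP one can take $H=\lceil D\rceil$, cf. [22]. We write $d:=SA$ and $b:=H+2$.

**Corruption.** At step $t$ the learner observes $s_t$, chooses $a_t$, receives $r_t\in[0,1]$ and moves to $s_{t+1}$. Let $\mathcal F_t$ be the history up to the choice of $a_t$, including the learner's random draws so far. Numbers $c_1,\dots,c_T\in[0,1]$, unknown to the learner, are fixed in advance, and
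$$\big|\mathbb E[r_t\mid\mathcal F_t]-r(s_t,a_t)\big|\le c_t,\qquad \tfrac12\big\|\mathbb P(s_{t+1}=\cdot\mid\mathcal F_t)-p(\cdot|s_t,a_t)\big\|_1\le c_t .\tag{2}$$
Within these limits the environment may depend on the whole history. An approximate representation as in [1] corresponds to a constant sequence $c_t$. For a set $I$ of steps let $C(I):=\sum_{t\in I}c_t$, and let $C:=\sum_{t\le T}c_t$.

**Problem setting.** The regret is $R(T):=T\rho^*-\mathbb E\sum_{t=1}^Tr_t$. We take $T\geq 2$ to be known, which the doubling trick makes unnecessary.

Regret of order $\sqrt T+C$ is impossible if the $c_t$ may react to the current state, by an argument familiar from attacks on bandits [23]. Let the learner move from a state with reward $0$ to one of two states, and then back. The first has reward $\frac12$, and the second has reward $0$ in $M$ and $1$ in $M'$. A learner with regret $O(\sqrt T)$ in $M$ visits the second state $O(\sqrt T)$ times in expectation. Corrupting just these visits makes $M'$ look like $M$ and causes regret $\Omega(T)$.

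**Overview.** Section 2 examines the cost of corruption and proves the lower bound. Section 3 describes the algorithm. Its regret bounds are stated in Section 4 and proved in Section 5 and the appendix.

## 2 Preliminaries: The Cost of Corruption

**Bellman residuals.** A *hypothesis* is a pair $f=(\rho_f,Q_f)\in[0,1]\times[-1,H]^{d}$. Let $V_f(s):=\max_aQ_f(s,a)$, and let $\pi_f$ be a deterministic policy attaining this maximum. The observed and the nominal residual of $f$ are
$$\delta_t(f):=\rho_f+Q_f(s_t,a_t)-r_t-V_f(s_{t+1}),$$
$$e_f(s,a):=\rho_f+Q_f(s,a)-r(s,a)-\sum_{s'}p(s'|s,a)V_f(s').$$
As in the aggregation bound of [1], an error in the transitions costs at most its size times the span of the values.

**Lemma 1.** *For all $t$ and $f$,*
$$\big|\mathbb E[\delta_t(f)\mid\mathcal F_t]-e_f(s_t,a_t)\big|\le bc_t,\qquad \mathbb E[r_t+h(s_{t+1})\mid\mathcal F_t]\le\rho^*+h(s_t)+bc_t .$$

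*Proof.* Both $V_f$ and $h$ take values in an interval of length $H+1$. Apply (2), and for the second claim also (1). ∎

**A lower bound.** Thus corruption changes the reward of a known optimal policy by only $O(HC)$. Its effect on learning is larger.

**Theorem 1.** *Let $c\ge\frac12$, let $c',\eta\ge0$, and let $g$ be nondecreasing. Suppose that for all $S,A,T$ some learner achieves in every communicating MDP*
$$R(T)\le g(D)\,(\log T)^{c'}\big((SA)^c\sqrt T+(SA)^\eta\, C\big).\tag{3}$$
*Then:*

*(i) $\eta\ge\frac1{v+2}$ for every positive integer $v$ with $2^{v-1}>c(v+2)$. In particular, $\eta>0$.*

*(ii) If $c=\frac12$, then $\eta\ge\frac12$.*

*This holds even if the learner knows the nominal transition probabilities and the corrupted environment is a sequence of MDPs fixed in advance.*

The hard instances have the following structure.

**Definition 1.** A *maze* of length $L$ is a transition structure whose states are split into layers $0,\dots,L-1$. Layer $0$ consists of the initial state $s_0$. Every action leads to the next layer, or from the last layer to $s_0$. The $L$ steps from $s_0$ to $s_0$ form a *cycle*. Outside the last layer, each action is either *free* or *paid*.

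A *secret* $\omega$ declares some states *correct*, among them $s_0$. It selects one action in each correct state, which must be free outside the last layer. The resulting state-action pairs are the *correct pairs*. A cycle is *perfect* if all its pairs are correct.

For $0<\epsilon<1$, an *$(\epsilon,\mu)$-maze* is a maze with a random secret such that:

- (a) a correct pair always leads to a correct state;
- (b) an incorrect pair with a free action leads to a correct state with probability at most $\epsilon$;
- (c) for any learner acting independently of $\omega$, each cycle is perfect with probability at most $\mu$.

The adversary will hide a small bonus from every trajectory that reaches it by luck. This is cheap, because luck is rare.

**Lemma 2.** *Consider an $(\epsilon,\mu)$-maze with $\alpha:=1/(32\sqrt{L\mu})\ge1$, and let $T\ge2^{22}\alpha^6L^4$ be a multiple of $L$. Suppose a learner has $R(T)\le\alpha\sqrt T+\kappa C$ for all rewards on this maze and all corruptions given by a fixed sequence of MDPs. Then $\kappa\ge1/(20\epsilon L)$.*

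*Proof.* Let $N:=T/L$ and $\gamma:=4\alpha L/\sqrt T$. Then $\gamma\le\frac14$ and $N\gamma=4\alpha\sqrt T$.

**The MDPs.** In $M_0$, free actions give reward $\frac12$, paid actions give $0$, and rewards in the last layer are Bernoulli with mean $\frac12$. The MDP $M_\omega$ differs only in that the correct pairs of the last layer have mean $\frac12+\gamma$. By (a), $T\rho^*(M_\omega)\ge T/2+N\gamma$.

Let $\mathbb P_0$ be the law of the interaction with the uncorrupted $M_0$. There each paid action adds $\frac12$ to the regret. So the expected number of paid actions under $\mathbb P_0$ is at most $2\alpha\sqrt T$.

**The corruption.** We corrupt $M_\omega$ at random before the interaction starts. Each cycle is independently *marked* with probability $2\gamma$. Each of the first $L-1$ steps of a marked cycle is independently *open* with probability $\epsilon$, and *closed* otherwise.

Consider an incorrect pair with a free action that nominally leads to a correct state with probability $p\le\epsilon$. We change this probability to $p/\epsilon$ at an open step and to $0$ at a closed step. The conditional distributions within the correct and within the incorrect states are kept, and all other pairs keep their transitions. If a cycle has an open step, we also lower the mean reward of the correct pairs at its last step by $\frac12$.

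An open step has $c_t\le1$, and a closed step has $c_t\le\epsilon$. A marked cycle has an open step with probability at most $\epsilon L$. Hence
$$\mathbb E\,C\le N\cdot2\gamma\,\big(2\epsilon L+\tfrac12\epsilon L\big)=20\,\epsilon L\,\alpha\sqrt T.\tag{4}$$

**What the learner sees.** Let $\mathbb P_\omega$ be the law of the interaction with $M_\omega$, averaged over the corruption. Averaging an open and a closed step gives exactly the nominal transitions. So the transitions under $\mathbb P_\omega$ are nominal. Moreover, given everything observed before the last reward of a cycle, this cycle is still marked with probability $2\gamma$.

If the last pair is incorrect, the last reward has conditional mean $\frac12$. If it is correct, the conditional mean is
$$\tfrac12+\gamma-\gamma\,\mathbb P(\text{some step is open}\mid\text{marked, observations})\in\big[\tfrac12,\tfrac12+\gamma\big].\tag{5}$$
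Call a cycle *revealing* if it is perfect or contains a paid action. Suppose a cycle is not revealing and ends in a correct pair. Its last incorrect pair then has a free action and led to a correct state. In a marked cycle this requires an open step, so (5) equals $\frac12$. Thus the conditional laws under $\mathbb P_\omega$ and $\mathbb P_0$ differ only at the last reward of revealing cycles.

**The regret.** The Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+x)\le4\gamma^2$ for $0\le x\le\gamma$. Under $\mathbb P_0$ the learner acts independently of $\omega$. By the chain rule and (c),
$$\mathbb E_\omega\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le4\gamma^2\big(2\alpha\sqrt T+N\mu\big)=\frac{128\alpha^3L^2}{\sqrt T}+64\alpha^2L\mu\le\frac18 .$$
By Pinsker's and Jensen's inequalities, the expected number of perfect cycles under $\mathbb P_\omega$, averaged over $\omega$, is at most $N(\mu+\frac14)\le N/2$.

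A perfect cycle has conditional expected reward at most $L/2+\gamma$. Any other cycle has at most $L/2$, as a paid action costs more than $\gamma$. So the average regret is at least $N\gamma/2=2\alpha\sqrt T$. By the assumption and (4), it is at most $\alpha\sqrt T(1+20\epsilon L\kappa)$. ∎

*Proof of Theorem 1.* **(i)** Fix $v$, let $n:=v2^v$ and $L:=n+2$, and let $q$ be a large prime. Besides $s_0$, the states are the triples $(i,x,y)$ with $0\le i\le n$, $y\in\mathbb F_q$, and $x\in\mathbb F_q^v$ such that $x_j=0$ for $j>i$. There is a free and a paid action for each $a\in\mathbb F_q$.

- From $s_0$, both lead to $(0,0,a)$.
- From $(i,x,y)$ with $i<n$, let $j:=(i\bmod v)+1$, and let $\mathbf 1_j$ be the $j$-th unit vector. The free action leads to $(i+1,\,x+z\mathbf 1_j,\,y+az)$ with $z$ uniform in $\mathbb F_q$. The paid action leads to $(i+1,\,x+a\mathbf 1_j,\,y)$.
- From $(n,x,y)$, all actions lead to $s_0$.

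Paid actions reach any state from $s_0$ within one cycle, so $D\le2L$. Also $SA\le2Lq^{v+2}$.

The secret is a uniformly random multilinear polynomial $\omega$ in $v$ variables over $\mathbb F_q$. A state $(i,x,y)$ is correct if $y=\omega(x)$. The correct action is $\omega(0)$ in $s_0$, the slope $\partial_j\omega(x)$ for $i<n$, and an arbitrary fixed action for $i=n$. Multilinearity gives
$$y+az-\omega(x+z\mathbf 1_j)=\big(y-\omega(x)\big)+z\big(a-\partial_j\omega(x)\big).$$
This vanishes for all $z$ at a correct pair, and for at most one $z$ at an incorrect pair. Hence (a) and (b) hold with $\epsilon=1/q$.

For (c), draw all values $z$ of the cycle beforehand. The positions $x^{(1)},\dots,x^{(2^v)}$ that they produce after $v,2v,\dots,n$ free moves are independent and uniform. In a perfect cycle, $\omega$ takes at these positions the values $y$ reached by the learner, which are independent of $\omega$. Given the trajectory and the draws, this has probability at most $q^{-\mathrm{rk}}$, where $\mathrm{rk}$ is the rank of the evaluation functionals at the $x^{(i)}$.

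The multilinear polynomials have dimension $2^v$. So for each $i$, some nonzero one vanishes at $x^{(1)},\dots,x^{(i-1)}$. By the Schwartz–Zippel lemma it vanishes at $x^{(i)}$ with probability at most $v/q$, and otherwise the rank increases. Thus (c) holds with
$$\mathbb E\,q^{-\mathrm{rk}}\le\mu:=\big((v+1)/q\big)^{2^v}.$$

Let $q\to\infty$, and take the least $T$ allowed in Lemma 2. Then $\alpha=\Theta(q^{2^{v-1}})$ and $\log T=O(\log q)$. As $c(v+2)<2^{v-1}$, the coefficient of $\sqrt T$ in (3) is eventually below $\alpha$. Lemma 2 gives $q^{\eta(v+2)}(\log q)^{c'}=\Omega(q)$, which proves (i).

**(ii)** Fix an integer $u\ge1$. Let $n$ be a large power of two, $q:=n^u$ and $L:=2u+2$. There are $n$ free actions, identified with distinct elements of $\mathbb F_q$, and one paid action.

The first $2u+1$ layers form a complete $n$-ary tree, in which the free actions select a child and the paid action selects the first child. The $q^2$ leaves are labelled by the pairs $(a_0,a_1)\in\mathbb F_q^2$. The last layer is the plane $\mathbb F_q^2$. From the leaf $(a_0,a_1)$, the free action $a_2$ leads to a uniform point on the curve $\{(z,a_0+a_1z+a_2z^2):z\in\mathbb F_q\}$. The paid action leads to the point $(a_0,a_1)$. So $D\le2L$, $S\le3q^2$ and $A=n+1$.

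The secret is a uniformly random sequence of $L$ actions other than the paid one, giving the correct action for each layer. The correct states are the nodes on its path and the points on its curve. Distinct curves share at most two points, and a perfect cycle must play the secret. Hence this is a $(2/q,\,q^{-2}n^{-2})$-maze.

As $n\to\infty$ we have $\alpha=\Theta(qn)$, whereas $\sqrt{SA}=O(q\sqrt n)$ and $\log T=O(\log n)$ for the least admissible $T$. Lemma 2 gives $q^{\eta(2+1/u)}(\log q)^{c'}=\Omega(q)$. So $\eta\ge u/(2u+1)$ for every $u$. ∎

These instances are episodic with constant horizon. The theorem therefore also applies to the episodic models of [7, 8], which measure corruption by its magnitude.

## 3 Algorithm

The algorithm has two levels. The inner procedure `Committee` tries to collect a given *target* $J\in[0,1]$ per step. The outer algorithm `GTC` (Guess and Test by Committee) guesses the target.

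**Hypotheses and committees.** Let $F$ be the set of hypotheses whose entries are multiples of $1/T$. Write $\psi(f):=(\rho_f,Q_f,V_f)\in\mathbb R^{1+d+S}$. Given weights $w$ on a subset of $F$, with normalization $\bar w$, a *committee* is a list $f_1,\dots,f_m$ from this subset such that for every open halfspace $U$,
$$\Big|\tfrac1m\#\{i:\psi(f_i)\in U\}-\bar w\{f:\psi(f)\in U\}\Big|\le\tfrac1{100}.\tag{6}$$
By the Vapnik–Chervonenkis theorem [24] there is a universal integer $c_0$ with the following property. For a class of VC dimension at most $k$, an independent sample of size $c_0k$ approximates all probabilities within $\frac1{100}$ with positive probability. Our halfspaces have VC dimension $d+S+2\le4d$. So committees of size $m:=4c_0d$ always exist.

**Parameters.** We set
$$\lambda:=3\ln T,\qquad \sigma:=\sqrt{T/m},\qquad \ell:=\lceil\sigma\rceil,\qquad \nu:=8b\sigma\lambda\sqrt d,$$
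$$B:=27\nu\sqrt d,\qquad W:=28m\nu\sqrt d\,(1+80d\lambda),\qquad K:=3300\sqrt d .$$

**Testing the members.** Each member must pass a test on the rewards it collects, as the models in [1] do. Here the members take turns in random order. This spreads any fixed schedule of corruption almost evenly over them, so that it acts like a uniform approximation error.

> **Algorithm 1:** `Committee`$(J)$
>
> Set $w(f):=1$ for all $f\in F$ with $\rho_f\ge J$. Repeat the following *round* until stopped.
>
> 1. Choose a committee $f_1,\dots,f_m$ for $w$. Make all members active, and set $I_i:=\emptyset$ for all $i$.
> 2. While more than $m/2$ members are active:
>    - Draw an active member $i$ uniformly. Play $\pi_{f_i}$ for a *run* of $\ell$ steps, and add these steps to $I_i$.
>    - If $\sum_{t\in I_i}(J-r_t)\ge B$, deactivate $i$.
> 3. For each $f$ let $\boldsymbol\delta(f):=\big(\sum_{t\in I_i}\delta_t(f)\big)_{i\le m}$. Halve $w(f)$ if $\|\boldsymbol\delta(f)\|_2>2\nu\sqrt m$.

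**Guessing the target.** Corruption may make the target too low for a while. Hence higher targets are tried again in every episode, at random times, and dropped if they do not pay. Let $G:=\lceil\log_{4/3}T\rceil+1$ and $\Delta_j:=(3/4)^j$ for $0\le j<G$.

> **Algorithm 2:** `GTC`
>
> Set $J_0:=0$. Episode $k=0,1,\dots$ consists of $G$ *slots* of $2N_k$ steps each, where $N_k:=2^k$. In slot $j$:
>
> 1. Draw an *offset* uniformly from $\{0,\dots,N_k-1\}$, and run `Committee`$(J_k)$ for that many steps.
> 2. Run `Committee`$(\min\{1,J_k+\Delta_j\})$ for a *trial* of $N_k$ steps. Abort it as soon as the sum of $J_k-r_t$ over the trial exceeds $W$.
> 3. Run `Committee`$(J_k)$ for the rest of the slot.
>
> Every call starts afresh. After the episode, let $J_{k+1}$ be the largest average reward over $N_k$ consecutive steps of it.

## 4 Regret Bounds

**Theorem 2.** *For every weakly communicating MDP with bias span at most $H$ and every environment satisfying (2), the regret of `GTC` is*
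$$R(T)=O\Big(H(SA)^{5/2}\sqrt T\,\log^4T+H\sqrt{SA}\;C\log T\Big),$$
*with a universal constant.*

By Theorem 1, some power of $SA$ must appear in the second term. It can be removed at the price of an exponential leading term, so the restriction to polynomial leading terms in Theorem 1 is needed. The proof is in Appendix B.

**Theorem 3.** *Under the same assumptions, a variant of `GTC` has regret*
$$O\big(H\sqrt{SA^{S+1}T}\,\log^4T+HC\log T\big).$$

**Discussion.** The exact trade-off between the exponents in (3) remains open. For $c=\frac52$, our results place the best $\eta$ between $\frac18$ and $\frac12$. For $c=\frac12$ we have $\eta\ge\frac12$, but no matching algorithm.

Specialized to episodic MDPs, Theorem 2 lowers the coefficient of $C$ from $SA$ to $\sqrt{SA}$, up to horizon and logarithmic factors. On the other hand, [8] has a smaller leading term and lets the adversary choose the amount of corruption episode by episode. Finally, `GTC` needs the bound $H$ and is not computationally efficient.

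## 5 Proof of Theorem 2

Section 5.1 shows that a round with little corruption removes a constant fraction of the weight. Section 5.2 deduces a guarantee for `Committee`, and Section 5.3 controls the targets.

We may assume $H\le T$ and $T\ge m\lambda^2$, since otherwise $R(T)\le T$ suffices. Then $\sigma\ge\lambda\ge4$ and $\ell\le2\sigma\le\nu$. Each entry of a hypothesis in $F$ has at most $T^3$ possible values, so $\ln|F|\le2d\lambda$.

### 5.1 Clean rounds remove weight

Within a call with target $J$, put $c'_t:=bc_t+(J-\rho^*)^+$ and $C'(I):=\sum_{t\in I}c'_t$. An excessive target is thus treated as additional corruption. The following concentration bounds are proved in Appendix A.

**Lemma 3.** *With probability at least $1-5/T$, the following hold.*

*(a) In every completed round, with set of steps $I$, each member $i$ has at most $5\sigma$ runs, and $C'(I_i)\le\frac4mC'(I)+3b\sigma\lambda$.*

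*(b) In every completed round, for all $i$ and all $f\in F$,*
$$\Big|\sum_{t\in I_i}\big(\delta_t(f)-\mathbb E[\delta_t(f)\mid\mathcal F_t]\big)\Big|\le b\sigma\sqrt{20d\lambda}.$$

*(c) For every interval $I$ of steps, $\sum_{t\in I}r_t\le\rho^*|I|+bC(I)+2b\sqrt{T\lambda}$.*

Call this event $\mathcal G$. Let $Q^*(s,a):=r(s,a)+\sum_{s'}p(s'|s,a)h(s')-\rho^*$. By (1), $Q^*$ has entries in $[-1,H]$ and $\max_aQ^*(s,a)=h(s)$. Let $f^*\in F$ be obtained by rounding up all entries of $(\max\{J,\rho^*\},Q^*)$. Then
$$\rho_{f^*}\ge J\qquad\text{and}\qquad\|e_{f^*}\|_\infty\le(J-\rho^*)^++2/T.\tag{7}$$
A completed round with set of steps $I$ is *clean* if $C'(I)\le m\nu/4$.

**Lemma 4.** *On $\mathcal G$, a clean round leaves $w(f^*)$ unchanged and multiplies the total weight by at most $1-\frac1{40}$.*

*Proof.* Let $X$ be the $m\times d$ matrix whose $i$-th row counts the visits to each state-action pair during $I_i$.

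**The residuals are accurate.** By Lemma 3(a), $C'(I_i)\le\nu+3b\sigma\lambda$. Also $b\sigma\sqrt{20d\lambda}+3b\sigma\lambda+2\le\nu$. Hence Lemma 1, Lemma 3(b) and (7) give
$$\|\boldsymbol\delta(f)-Xe_f\|_\infty\le2\nu\ \text{ for all }f\in F,\qquad\|\boldsymbol\delta(f^*)\|_\infty\le2\nu.\tag{8}$$
In particular $w(f^*)$ is not halved.

**A failed test gives a large residual.** If member $i$ plays $\pi_f$, then $Q_f(s_t,a_t)=V_f(s_t)$ on $I_i$, so the values telescope within each run. The at most $5\sigma$ runs contribute boundary terms of total size at most $5b\sigma\le\nu$. For $\rho_f\ge J$ we get
$$\boldsymbol\delta(f)_i\ge\sum_{t\in I_i}(J-r_t)-\nu.\tag{9}$$
By (8) and (9), each of the $m/2$ deactivated members has $(Xe_{f_i})_i\ge B-3\nu\ge24\nu\sqrt d$.

**The other members witness it.** Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the column space of $X$. By Cauchy–Schwarz, each $y$ in this space satisfies $|y_i|\le\sqrt{\Pi_{ii}}\,\|y\|_2$. Since $\sum_i\Pi_{ii}\le d$, at most $m/4$ indices have $\Pi_{ii}>4d/m$. So at least $m/4$ members satisfy
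$$\|Xe_{f_i}\|_2\ge24\nu\sqrt d\,\sqrt{m/(4d)}=12\nu\sqrt m=:\theta.\tag{10}$$

**From the committee to all hypotheses.** Keep $X$ fixed, let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and set $\varphi(f):=\mathbb P_\xi(\langle\xi,Xe_f\rangle>\theta)$. Always $\varphi(f)\le\frac12$. Further, $\varphi(f)\ge0.15$ if $\|Xe_f\|_2\ge\theta$, and $\varphi(f)\le0.002$ if $\|Xe_f\|_2\le\theta/3$.

The vector $e_f$ is an affine function of $\psi(f)$. So for fixed $\xi$, the condition $\langle\xi,Xe_f\rangle>\theta$ is trivial or defines an open halfspace. Apply (6) and average over $\xi$. With (10), this shows that the $\bar w$-average of $\varphi$ is at least $0.15/4-0.01=0.0275$. Therefore
$$\bar w\{f:\|Xe_f\|_2>\theta/3\}\ge2\,(0.0275-0.002)>\tfrac1{20}.$$
By (8), each such $f$ has $\|\boldsymbol\delta(f)\|_2>4\nu\sqrt m-2\nu\sqrt m$, so its weight is halved. ∎

### 5.2 `Committee` meets its target

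**Lemma 5.** *On $\mathcal G$, for every call of `Committee`$(J)$ and every initial segment $I$ of its steps,*
$$\sum_{t\in I}(J-r_t)\le W+K\big(bC(I)+(J-\rho^*)^+|I|\big).$$

*Proof.* Let $n_1$ and $n_2$ be the numbers of clean and of other rounds completed within $I$. By definition, $n_2\le4C'(I)/(m\nu)$. Weights never increase, so Lemma 4 gives
$$2^{-n_2}\le w(f^*)\le|F|\,e^{-n_1/40}.$$
Hence $n_1\le80d\lambda+28n_2$, and $I$ meets at most $1+80d\lambda+29n_2$ rounds.

In each round, complete or not, every member contributes at most $B+\ell\le28\nu\sqrt d$ to the sum. The sum is therefore at most
$$28m\nu\sqrt d\,(1+80d\lambda+29n_2)\le W+KC'(I).\qquad∎$$

### 5.3 Bounding the regret

Let $C_k$ be the corruption in episode $k$, and put
$$u_k:=(\rho^*-J_k)^+,\qquad o_k:=(J_k-\rho^*)^+,\qquad Y_k:=2W+K(bC_k+N_ko_k).$$
There are $O(\log T)$ episodes. Bounds on the collected rewards below are on $\mathcal G$.

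**Regret of an episode.** Each slot has two calls with target $J_k$, to which Lemma 5 applies. Over its trial, the sum of $J_k-r_t$ is at most $W+1$. Thus, also for an incomplete episode,
$$\sum_{t\in\text{episode }k}(J_k-r_t)\le G(3W+1)+K(bC_k+2GN_ko_k)\le2GY_k .\tag{11}$$
Consequently,
$$\sum_{t=1}^T(\rho^*-r_t)\le2G\sum_k(N_ku_k+Y_k).\tag{12}$$

**Targets that are too high.** We have $o_0=0$, and Lemma 3(c) gives $N_ko_{k+1}\le bC_k+2b\sqrt{T\lambda}$. As $Kb\sqrt{T\lambda}=O(W)$, it follows that
$$\sum_kY_k=O(W\log T+KbC).\tag{13}$$

**Targets that are too low.** Consider a completed episode $k$. It consists of $2G$ intervals of length $N_k$, so $J_{k+1}$ is at least its average reward. By (11),
$$u_{k+1}\le u_k+Y_k/N_k.\tag{14}$$

If $u_k\ge1/T$, consider the slot whose increment $\Delta$ is the largest one not exceeding $u_k$. Then $\Delta\ge\frac34u_k$, and the trial has target $J_k+\Delta\le\rho^*$. Call an offset *bad* if some initial segment $I$ of the $N_k$ steps following it has $KbC(I)>\Delta|I|$.

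There are at most $KbC_k/\Delta$ bad offsets, by the covering argument behind the Hardy–Littlewood maximal inequality. Take the first bad offset and its segment, then the first bad offset beyond that segment, and so on. These segments are disjoint, lie in the slot, and cover the starting points of all bad offsets. Their total length is at most $KbC_k/\Delta$.

Let $Z_k:=N_ku_k$ if $u_k\ge1/T$ and the offset drawn in this slot is bad, and $Z_k:=0$ otherwise. The set of bad offsets is determined before the draw. Hence, without conditioning on $\mathcal G$,
$$\mathbb E\,Z_k\le\tfrac43KbC_k.\tag{15}$$

If the offset is not bad, Lemma 5 gives for every initial segment $I$ of the trial
$$\sum_{t\in I}(J_k-r_t)\le W+KbC(I)-\Delta|I|\le W.$$
So the trial is not aborted, and its average reward is at least $J_k+\Delta-Y_k/N_k$. This yields $u_{k+1}\le u_k/4+Y_k/N_k$. Using (14) in the remaining cases, and $N_{k+1}=2N_k\le T$, we obtain
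$$N_{k+1}u_{k+1}\le\tfrac12N_ku_k+2Y_k+2Z_k+1 .$$

**Summing over episodes.** Set $Z_k:=0$ for an incomplete episode. Since $N_0u_0\le1$, the last inequality gives $\sum_kN_ku_k\le2+\sum_k(4Y_k+4Z_k+2)$. Insert this into (12), take expectations, and use (13) and (15). The complement of $\mathcal G$ contributes at most $5$. Hence
$$R(T)=O\big(W\log^2T+KbC\log T\big).\tag{16}$$
Finally, $W=O(Hd^{5/2}\sqrt T\log^2T)$ and $Kb=O(H\sqrt d)$. ∎

## A Proof of Lemma 3

Number the nonempty rounds of all calls consecutively. There are at most $T$ of them, and $m\le T$.

**(a)** Let $\zeta_1,\zeta_2,\ldots\in[0,1]$ be an adapted sequence with conditional means $\bar\zeta_j$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{j\le n}(\zeta_j-2\bar\zeta_j)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\lambda}$,
$$\sum_{j\le n}\zeta_j\le2\sum_{j\le n}\bar\zeta_j+\lambda\qquad\text{for all }n.\tag{17}$$

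Fix a round and a member $i$. Each run goes to $i$ with conditional probability at most $2/m$. A completed round has at most $T/\ell\le m\sigma$ runs. Applying (17) to the indicator that run $j$ goes to $i$ bounds the number of runs of $i$ by $4\sigma+\lambda\le5\sigma$.

Next, let $P_j$ be the $\ell$ steps planned for run $j$, with $c_t:=0$ for $t>T$. Because the $c_t$ are fixed in advance, $C'(P_j)\le(b+1)\ell$ is determined before the member is drawn. Apply (17) to the same indicator multiplied by $C'(P_j)/((b+1)\ell)$. In a completed round this gives
$$C'(I_i)\le\tfrac4mC'(I)+(b+1)\ell\lambda\le\tfrac4mC'(I)+3b\sigma\lambda,$$
as $b\ge3$. The total failure probability is at most $2Tm\,e^{-\lambda}\le2/T$.

**(b)** Fix a round, a member $i$, a hypothesis $f\in F$ and $n\le T$. Whether $t\in I_i$ is determined by $\mathcal F_t$. Given $\mathcal F_t$, the residual $\delta_t(f)$ lies in an interval of length $b$. By the Azuma–Hoeffding inequality, the sum of the first $n$ centered residuals in $I_i$ exceeds $b\sqrt{2d\lambda n}$ in absolute value with probability at most $2e^{-4d\lambda}$.

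There are at most $T^3|F|\le e^{3d\lambda}$ choices, so the total failure probability is at most $2/T$. By (a), $|I_i|\le5\sigma\ell\le10\sigma^2$, which gives the claim.

**(c)** Sum the second inequality of Lemma 1 over $I$. The values of $h$ telescope to at most $H\le b\sqrt{T\lambda}$. By Azuma–Hoeffding, the martingale part exceeds $b\sqrt{T\lambda}$ with probability at most $e^{-2\lambda}$. A union bound over at most $T^2$ intervals costs less than $1/T$. ∎

## B Proof of Theorem 3

Let $m:=4A^S$, and define $\lambda,\sigma,\ell,\nu$ as before. Set $B:=4\nu$, $W:=5m\nu(1+2\lambda)$ and $K:=120$. Again we may assume $H\le T$ and $T\ge m\lambda^2$.

The inner procedure now keeps weights on the $A^S$ deterministic policies, initially all equal to $1$. A committee gives $\lceil3A^S\bar w(\pi)\rceil$ seats to each policy $\pi$ and fills the remaining seats arbitrarily. Each member plays its own policy, and step 2 is otherwise unchanged. At the end of a round, the weight of every policy with a deactivated seat is halved. Lemma 3 and inequalities (8) and (9) hold with the same proofs.

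Consider a clean round on $\mathcal G$. By (8) and (9), every seat of $\pi_{f^*}$ has $\sum_{t\in I_i}(J-r_t)\le3\nu<B$. So the weight of $\pi_{f^*}$ is not halved.

Let $\mathcal P$ be the set of policies whose weight is halved. The other policies hold at least $3A^S(1-\bar w(\mathcal P))$ seats, all among the $2A^S$ active ones. Hence $\bar w(\mathcal P)\ge\frac13$, and the total weight is multiplied by at most $\frac56$.

As in Lemma 5, $2^{-n_2}\le A^Se^{-n_1/6}$. Since $A^S\le T$, this gives $n_1\le2\lambda+5n_2$. Each round contributes at most $m(B+\ell)\le5m\nu$, so Lemma 5 holds with the new $W$ and $K$.

Section 5.3 uses only Lemma 3(c), Lemma 5 and the relation $Kb\sqrt{T\lambda}=O(W)$. Thus (16) holds with $W=O\big(H\sqrt{SA^{S+1}T}\log^2T\big)$ and $Kb=O(H)$. ∎
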